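# A Separation Principle for Active Mapping with Occlusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robot teams choose viewpoints for mapping by maximizing mutual information over open-loop plans. With linear-Gaussian sensors, this is as good as any feedback policy. With range sensors, what a robot sees depends on the unknown map through occlusion, and the argument fails. We prove a separation principle for semantic voxel maps with independent cells. It holds for arbitrary priors, beam noise, and motion constraints. If a scan has $B$ beams, an uncertain cell meets at most $r$ of them, and at most $k$ scans meet the same cell, then feedback adds at most $\tilde O(\sqrt{krB})$ nats per scan. This is tight up to logarithmic factors. A second bound removes $k$ and shows that a sufficient safety margin makes the gain per beam vanish for every horizon and team size. For noiseless sensors, we show that a greedy planner with one-hop communication is within a constant factor of the best centralized feedback policy if it replans, and within a polylogarithmic factor if it never does. Both guarantees carry an additive term proportional to $r$, which cannot be removed.

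## I. Introduction

Active mapping is a stochastic control problem. Its ideal solution is a central controller that receives every measurement of the team before it selects the next viewpoint. Practical systems solve a simpler problem: they select a batch of viewpoints with high mutual information, execute it, and plan again.

Asgharivaskasi, Girke, and Atanasov [1] ask when decentralized active mapping can be guaranteed to match a centralized architecture. They recall that open-loop planning loses nothing for linear-Gaussian sensors [2]. They then adopt a range-category sensor with occlusion [3], keep the open-loop formulation, and leave suboptimality bounds for non-concave objectives open. For this sensor, even an exact solution of the planning problem may be far from the best feedback policy, since one measurement can reveal an opening through which a later scan sees much more. How much information does a team give up by planning in open loop?

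We show that the answer depends on the fraction of a scan that one uncertain cell can block. This fraction is small when the robots keep a safety margin, and occlusion then averages out over the beams. Without a margin, maximizing mutual information can lose a factor nearly linear in the number of beams, even with replanning.

### A. Related Work

Mutual information for range sensing was analyzed by Julian et al. [4] and extended to semantic maps in [3]. Sequential greedy assignment [5] and its distributed variants [2], [6], [7] have approximation guarantees. For occupancy and semantic maps, their benchmark is the best open-loop plan of one planning round. Recent analyses of decentralized Riemannian gradient methods give stationarity for non-convex objectives [8]. Corah and Michael [9] showed that noiseless mutual information is an expected weighted coverage, an identity that we use. Our benchmark is the best feedback policy over the whole mission.

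Existing comparisons with feedback policies need structure that occlusion removes. Adaptive submodularity [10] fails because discovering a free cell can increase the value of a viewpoint. Constant adaptivity gaps for stochastic submodular maximization [11], [12], applied to inspection in [13], assume that different actions have independent outcomes. Here, different scans share occluders. The guarantee of Chen et al. [14] for greedy information maximization depends on the separability of the tests and on the number of hypotheses, which is exponential in the size of the map.

Our proofs draw on Russo and Zou's entropy bound for selection bias [15], Marton's transportation method [16], and the use of Shearer's inequality for variables with limited overlap [17]. The second-moment argument in Appendix C follows ideas of Lyons [18] and Mossel et al. [19].

### B. Contributions

To our knowledge, the following are the first bounds of their kind for mutual information with occlusion:

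1. a separation principle for arbitrary beam noise and motion constraints, based on a transportation inequality for ray casting;
2. a constant-factor guarantee for decentralized replanning against centralized feedback, for noiseless sensors;
3. a polylogarithmic guarantee for the same sensors without any replanning, based on a maximal inequality for straight lines in a voxel grid;
4. constructions showing that the rate in the separation principle is tight up to logarithms and that an additive term is necessary in the other guarantees.

Sec. II defines the model. Sec. III states the separation principle, Sec. IV treats decentralized planning, and Sec. V gives the lower bounds. The appendices contain the proofs.

## II. Problem Statement

The map $\mathbf m=(m_c)$ labels finitely many unit cells of a grid in $\mathbb R^3$. The labels $m_c\in\{0,\dots,C\}$ are independent with arbitrary priors, and $0$ means free. Let $w_c=H(m_c)$, in nats. A cell is *uncertain* if $w_c>0$.

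A *beam* $b$ is a directed segment of length at most $L$, where $L\ge1$. It *meets* the cells whose interiors it intersects. It *reaches* such a cell if all cells met earlier are free. Its *return* $u_b(\mathbf m)$ is the first non-free cell together with its label, or "none." The sensor reports $z_b\sim q_b(\cdot\mid u_b)$, where $q_b$ is arbitrary. All reports are independent given $\mathbf m$. The return alphabet and the report alphabet of each beam have size at most $Q$, where $Q\ge3$. The sensor is *noiseless* if $z_b=u_b$.

A *viewpoint* consists of $B$ beams with a common origin. A *plan* $s=(v_1,\dots,v_n)$ lists the viewpoints of all $n$ scans made by the team. Feasible plans form a fixed set $\mathcal S$, which can encode dynamics, budgets, and inter-robot constraints. We write $|\mathcal S|\le e^{hn}$ with $h\ge1$.

The parameter $h$ is logarithmic even for continuous $SE(3)$ poses of a rigid sensor, provided the noise depends on the pose only through the cells met. In a map of $N$ cells, these cells and their order are decided by the signs of $O(BN)$ bounded-degree polynomials in the pose. There are therefore $(BN)^{O(1)}$ distinct viewpoints [20].

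A *policy* $\pi$ selects each $v_t$ as a function of all earlier reports and always produces a plan in $\mathcal S$. Let $J(\pi)$ be the mutual information between $\mathbf m$ and its reports, and let $I(s)$ be the same quantity for a fixed plan. Randomized policies do no better, as conditioning on their random choices shows.

**Problem 1.** Compare the centralized feedback optimum $J^*=\max_\pi J(\pi)$ with the open-loop optimum $I^*=\max_{s\in\mathcal S}I(s)$, and with the information collected by a decentralized planner.

## III. Separation Principle under Occlusion

*Example.* Suppose a wall has a one-cell hole at an unknown position. A policy can locate the hole with one scan and then send all its beams through it. A fixed plan almost always misses the hole. The advantage shrinks if the sensor must stay away from the wall, because few beams then fit through one cell. $\bullet$

**Definition 1.** Let $r$ and $k$ be positive integers and let $W\ge B$, with the following properties.

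- *Overlap:* each uncertain cell meets at most $r$ beams of any viewpoint.
- *Revisits:* each uncertain cell meets beams from at most $k$ scans of any feasible plan.
- *Local complexity:* the cells within distance $L$ of any axis-parallel cube of side $L$ have at most $e^W$ joint labelings of positive probability.

One can always take $W=\max\{B,(3L+2)^3\ln(C+1)\}$. Let $\psi(x)=x\ln(eQ/x)$, which is increasing and concave on $[0,1]$.

**Theorem 1.** *For every prior, noise model, and feasible set,*

$$
J^*-I^*\le 4nB\,\psi(\delta),\qquad
\delta=\min\Big\{1,\;5\Big(\frac{krh}{B}\Big)^{1/2},\;60\Big(\frac{Wrh}{B^2}\Big)^{1/3}\Big\}.\tag{1}
$$

*Proof.* See Appendix A. $\square$

A scan can carry order $B$ nats, so $4\psi(\delta)$ bounds the value of feedback on its natural scale, per beam. To interpret it, suppose the sensor resolves single cells at full range. It then has $B=\Theta(L^2)$ beams separated by angles $\Omega(1/L)$. If all viewpoints stay at distance $\rho\in[1,L]$ from uncertain cells, one cell subtends an angle $O(1/\rho)$, and $r=O(L^2/\rho^2)$. Hence

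$$
\delta=O\Big(\min\Big\{\frac{\sqrt{kh}}{\rho},\;\Big(\frac{hL\ln(C+1)}{\rho^2}\Big)^{1/3}\Big\}\Big).
$$

The second term involves neither the horizon nor the number of robots. Up to logarithms, it is small once the safety margin is much larger than the geometric mean of the sensor range and the voxel size. The constants in (1) have not been optimized.

## IV. Multi-Robot Planning

Theorem 1 turns any approximation guarantee for open-loop planning into a guarantee against centralized feedback. We apply it to viewpoint selection, where, as in [1], a separate local planner connects the chosen poses.

**Assumption 1.** Each index $t$ belongs to one robot of a connected network, and $\mathcal S=V_1\times\dots\times V_n$ with $|V_t|\le e^h$.

Divide the indices into consecutive *epochs*. Alg. 1 is the standard sequential greedy method [2], [5].

> **Algorithm 1: Sequential Viewpoint Planning**
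>
> For each epoch:
> 1. Share all earlier measurements along a spanning tree.
> 2. Pass a list of viewpoints, initially empty, along a depth-first walk of the tree.
> 3. On first receiving the list, a robot considers its indices $t$ in this epoch in turn. For each, it appends the $v\in V_t$ that most increases the mutual information of the list under the current posterior.
> 4. Execute the listed scans without further communication.

Since the reports are independent given the map, $I$ is monotone and submodular. With one epoch, the output $s$ therefore satisfies

$$
\sum_{t=1}^n\max_{v\in V_t}\big[I(s+v)-I(s)\big]\le I(s),\tag{2}
$$

where $s+v$ denotes $s$ with one extra scan. Indeed, each summand is at most the gain obtained when $v_t$ was chosen. It follows that $I(s)\ge I^*/2$, and Theorem 1 gives

$$
I(s)\ge \tfrac12J^*-2nB\,\psi(\delta).
$$

This holds for any noise model and needs no communication during execution.

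Scans often carry far fewer than $B$ nats, which makes multiplicative bounds preferable. We obtain them for noiseless sensors. Define

$$
\sigma=4rh\,\ln Q\,\ln(16B).
$$

**Theorem 2.** *Let the sensor be noiseless and let $0<\epsilon\le1$.*

1. *For every feasible set, $J^*\le(1+\epsilon)I^*+nk\sigma/\epsilon$.*
2. *Under Assumption 1, suppose every epoch has at most $k_0$ scans. Then the policy $\pi$ of Alg. 1 satisfies*
$$
J^*\le(3+2\epsilon)J(\pi)+nk_0\sigma/\epsilon .
$$

*Proof.* See Appendix B. $\square$

With replanning, the additive loss per scan depends on the size of an epoch and not on the length of the mission. The next result removes both $k$ and $k_0$, and does so without replanning.

**Theorem 3.** *Let the sensor be noiseless, let Assumption 1 hold, and let $s$ be the output of Alg. 1 with one epoch. For an absolute constant $c_0$,*

$$
J^*\le c_0\ln^8(3B)\,I(s)+2n\sigma .
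$$

*Proof.* See Appendix C. $\square$

## V. Limits of Open-Loop Planning

The following instances have noiseless sensors, have $C=2$, and satisfy Assumption 1.

**Theorem 4.**

1. *Let $k=a^2$, $r=f^2$, and $B=krg^2$, for positive integers $a,f,g$ with $a$ even. There is an instance with these parameters, $h=1$, and $W=2kB$, such that $I^*\le nB$ and*
$$
J^*-I^*\ge \frac{nB}{22}\Big(\frac{kr}{B}\Big)^{1/2}.
$$
2. *For all $B\ge4$ and $1\le r\le B$, there is an instance with $n=2$ and $J^*\ge2r/5$ in which maximizing mutual information collects at most $2\ln(8B)$. This holds for greedy and exact maximization, with or without replanning.*

*Proof.* See Appendix D. $\square$

Part 1 matches the square-root term of (1) up to logarithms. At $g=1$, it has $kr=B$ and $Wr=2B^2$, and feedback wins by a constant factor. Thus both sufficient conditions for separation, $kr\ll B$ and $Wr\ll B^2$, are sharp up to logarithms. Part 2 shows that Theorems 2 and 3 need an additive term of order $r$. At $r=B$, it gives a ratio $\Omega(B/\ln B)$.

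## VI. Conclusions

We proved that the separation principle of linear-Gaussian information gathering survives occlusion in approximate form, and we identified where it breaks down. With small beam overlap, a decentralized planner competes with a central controller that reacts to every measurement.

The results use the independent-cell prior and a feasible set fixed in advance. They do not bound the value of feedback for discovering new traversable routes. They also concern mutual information itself, rather than the smoothed objective optimized in [1]. It remains open whether the factor in Theorem 3 can be made constant, and whether Theorems 2 and 3 extend to arbitrary noise.

## Appendix A: Proof of Theorem 1

We use three standard facts. Write $\mathrm{KL}$ for relative entropy.

**(F1)** $\mathbb E_\mu g\le \mathrm{KL}(\mu\|P)+\ln\mathbb E_Pe^g$.

**(F2)** Let $P$ be a product measure. Give sets $A$ of coordinates weights $\alpha_A\ge0$, with total weight at most $R$ on each coordinate. Then the marginals satisfy
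$$\sum_A\alpha_A\mathrm{KL}(\mu_A\|P_A)\le R\,\mathrm{KL}(\mu\|P).$$
To see this, expand each term by the chain rule. By convexity, conditioning on all earlier coordinates only increases each summand.

**(F3)** Let $X_1,X_2,\dots$ be finitely many nonnegative variables, with $X_j$ measurable with respect to $\mathcal F_{j-1}$ for a filtration $(\mathcal F_j)$. Put $T_j=\sum_{i\ge j}X_i$. If $\mathbb E[T_j\mid\mathcal F_{j-1}]\le1$ for all $j$, then $\mathbb Ee^{T_1/2}\le2$. Indeed, $T_j^p\le p\sum_{i\ge j}X_iT_i^{p-1}$, so induction gives $\mathbb E[T_j^p\mid\mathcal F_{j-1}]\le p!$.

Let $M=nB$. Generate the reports from the returns using $M$ independent seeds, one for each beam of each scan. Let $P$ be the product law of the vector $\omega$ of uncertain labels and seeds. The proof has three steps: a coupling, an entropy comparison, and the treatment of crowded regions.

**Step 1.** We prove a transportation inequality whose constant depends on neither the priors nor the beam length.

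**Lemma 1.** *Fix at most $M$ beams such that each uncertain cell meets at most $R\ge1$ of them. Let $\mu$ be a law of $\omega$, and let $K=\mathrm{KL}(\mu\|P)$. The laws of $(u_b,z_b)_b$ under $\mu$ and $P$ can be coupled so that the expected number of beams on which they differ is at most $5\sqrt{RMK}$.*

*Proof.* We may assume $0<RK\le M$. By Kantorovich duality, it suffices to bound $\mathbb E_\mu F-\mathbb E_PF$ for functions $F$ of $(u_b,z_b)_b$ that are 1-Lipschitz in Hamming distance.

Order the coordinates of $\omega$ and put $F_j=\mathbb E_P[F\mid\omega_{\le j}]$. Then
$$\mathbb E_\mu F-\mathbb E_PF=\sum_j\mathbb E_\mu(F_j-F_{j-1}).$$
Fix $\omega_{<j}$ and view $F_j$ as a function of $\omega_j$. Its mean under $P$ is $F_{j-1}$.

If $j$ is a seed, this function has oscillation at most $1$ and variance at most $1/4$. If $j$ is a cell, changing its label affects only the beams that reach it. The oscillation is then at most
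$$
D_j=\sum_{b\text{ meeting }j}P(b\text{ reaches }j\mid\omega_{<j})\le R .
$$
Comparing with the value at $m_j=0$ bounds the variance by $p_jD_j^2\le Rp_jD_j$, where $p_j=P(m_j\ne0)$.

Let $0<\lambda\le1/R$. Apply (F1) conditionally to $\lambda(F_j-F_{j-1})$, using $e^x\le1+x+x^2$ for $|x|\le1$. Summing with the chain rule gives
$$
\mathbb E_\mu F-\mathbb E_PF\le\frac K\lambda+\frac{\lambda M}4+\lambda R\sum_b\mathbb E_\mu\xi_b,\tag{3}
$$
where
$$
\xi_b=\sum_{j}p_j\,P(b\text{ reaches }j\mid\omega_{<j})
$$
and the sum runs over the uncertain cells met by $b$.

The $j$th summand is the conditional probability that $b$ stops at $j$. A beam stops at most once, so (F3) gives $\mathbb E_Pe^{\xi_b/2}\le2$. Moreover, $\xi_b$ depends only on the uncertain cells met by $b$. By (F1) and (F2),
$$\sum_b\mathbb E_\mu\xi_b\le2RK+2M\ln2.$$
Since $\lambda R\le1$, the right side of (3) is at most $3K/\lambda+2\lambda RM$. Take $\lambda=\sqrt{K/(RM)}$. $\square$

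We combine Lemma 1 with Fano's inequality. If two report vectors differ on at most $Mx$ beams in expectation, where $x\le1$, then their entropies differ by at most $M\psi(x)$. This follows from $H(\mathbf z)-H(\mathbf z')\le\sum_bH(z_b\mid z_b')$ and the concavity of $\psi$.

**Step 2.** Suppose each $s\in\mathcal S$ is split into *sparse* and *crowded* scans, so that each uncertain cell meets at most $R$ beams of sparse scans. Let $U(s)$ be the set of cells met by crowded scans.

Let $S$ be the random plan produced by a policy $\pi$, and write $U=U(S)$. Denote its sparse and crowded reports by $\mathbf z^\circ$ and $\mathbf z^\bullet$. On $\{S=s\}$, the joint probability of the map and the reports is
$$
P(\mathbf m)\,q(\mathbf z^\circ\mid\mathbf m)\,q(\mathbf z^\bullet\mid\mathbf m_U)\,\mathbf 1\{\text{these reports lead }\pi\text{ to }s\}.
$$
Thus $\mathbf m$ and $\mathbf z^\bullet$ are independent given $(S,\mathbf z^\circ,\mathbf m_U)$, and the chain rule gives
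$$
J(\pi)\le H(S)+I(\mathbf m;\mathbf z^\circ\mid S)+H(\mathbf m_U\mid S).\tag{4}
$$

Let $\mu_s=P(\cdot\mid S=s)$. Its relative entropy is $K_s=-\ln P(S=s)$, whose average over $s$ is $H(S)\le hn$. Put $d_s=\min\{1,5\sqrt{RK_s/M}\}$. For the sparse beams of the fixed plan $s$, let
$$\eta(\mathbf m)=\sum_bH\big(q_b(\cdot\mid u_b(\mathbf m))\big).$$
Then
$$
\begin{aligned}
H_{\mu_s}(\mathbf z^\circ)&\le H_P(\mathbf z^\circ)+M\psi(d_s),\\
H_{\mu_s}(\mathbf z^\circ\mid\mathbf m)&\ge\mathbb E_{\mu_s}\eta-M\psi(d_s),\\
\mathbb E_{\mu_s}\eta&\ge H_P(\mathbf z^\circ\mid\mathbf m)-Md_s\ln Q .
\end{aligned}
$$
The first line is Lemma 1 with Fano's inequality. For the second, apply the same argument to the seeds for each fixed map, and use concavity; the conditional relative entropies average to at most $K_s$. The third follows from Lemma 1, since $\mathbb E_P\eta=H_P(\mathbf z^\circ\mid\mathbf m)$ and each summand of $\eta$ lies in $[0,\ln Q]$.

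Under $P$, the sparse scans carry information at most $I(s)\le I^*$. Average over $s$ and put $d=\min\{1,5\sqrt{Rh/B}\}$. Concavity gives
$$I(\mathbf m;\mathbf z^\circ\mid S)\le I^*+2M\psi(d)+Md\ln Q.$$
If $d<1$, then $H(S)\le hn\le Md$. Since $d+d\ln Q\le\psi(d)$, (4) yields
$$
J(\pi)\le I^*+3M\psi(d)+H(\mathbf m_U\mid S).\tag{5}
$$
If $d=1$, (5) follows from $J(\pi)\le M\ln Q$.

**Step 3.** Declaring every scan sparse gives $R=kr$ and $U=\emptyset$. This proves (1) for the first two terms of the minimum.

For the third, let $x=(Wrh/B^2)^{1/3}$ and assume $60x<1$. Put $j=\lceil W/(Bx)\rceil$, so that $j\le2W/(Bx)$. Tile space by half-open cubes of side $L$. Call a scan crowded if the cube containing its origin contains more than $j$ scan origins of the plan.

There are at most $n/j$ such cubes, so $H(\mathbf m_U\mid S)\le nW/j\le Mx$. A cell can be met from at most $4^3$ cubes, so we may take $R=64jr$. Then $d\le40\sqrt2\,x\le60x$, and (5) gives $J(\pi)\le I^*+4M\psi(60x)$. $\square$

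## Appendix B: Proof of Theorem 2

**Step 1.** A *sight line* is a pair $(b,c)$ where beam $b$ meets cell $c$. It is *open* if $b$ reaches $c$. For a set $\mathcal A$ of sight lines, define
$$
\operatorname{cov}(\mathcal A)=\sum_cw_c\,\mathbf 1\{\text{some }(b,c)\in\mathcal A\text{ is open}\}.
$$
Write $\operatorname{cov}(s)$ when $\mathcal A$ consists of all sight lines of $s$.

With a noiseless sensor, a policy is a decision tree that reads each beam cell by cell and skips cells already read. Its answers and its reports determine each other. Each new answer is a fresh draw from the prior of that cell. The chain rule therefore gives the adaptive form of the identity in [9]:
$$
J(\pi)=\mathbb E\operatorname{cov}(S).\tag{6}
$$
The unread cells remain independent with their original priors.

Apply (6) to the part of one beam that starts at $c$. Given that the beam reaches $c$, the expected total entropy of the cells it reaches from $c$ onward is at most $\ln Q$. Hence $X_b=\sum_cw_c\mathbf 1\{b\text{ reaches }c\}$ satisfies, by (F3),
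$$
\mathbb E\exp\big(X_b/(2\ln Q)\big)\le2.\tag{7}
$$

**Step 2.** We bound the gain from choosing a plan with full knowledge of the map.

**Lemma 2.** *Consider at most $e^{h\ell}$ plans with $\ell$ scans each. Suppose that in each plan, at most $k$ scans meet any uncertain cell. Let $\mathcal A_s$ be a set of sight lines of $s$. For every choice $S=S(\mathbf m)$ and $0<\epsilon\le1$,*
$$
\mathbb E\operatorname{cov}(\mathcal A_S)\le(1+\epsilon)\max_s\mathbb E\operatorname{cov}(\mathcal A_s)+\ell k\sigma/\epsilon .
$$

*Proof.* Fix $s$ with $P(S=s)>0$. Let $\mu=P(\cdot\mid S=s)$, $K=\mathrm{KL}(\mu\|P)$, $R=kr$, and $\theta=4\ln Q\ln(2B)$. Call $(b,c)$ *near* if the cells of $b$ up to and including $c$ have total entropy at most $\theta$, and *far* otherwise.

Let $Y_c$ indicate that some near sight line to $c$ in $\mathcal A_s$ is open. It depends only on the set $A_c$ of uncertain cells that precede $c$ on these lines. By (F1) and $e^\epsilon-1\le\epsilon(1+\epsilon)$,
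$$
\mathbb E_\mu Y_c\le(1+\epsilon)\mathbb E_PY_c+\mathrm{KL}(\mu_{A_c}\|P_{A_c})/\epsilon .
$$
For an uncertain cell $j$, the cells $c$ with $j\in A_c$ lie on the near parts of at most $R$ beams. Their total entropy is at most $R\theta$. Multiply by $w_c$, sum, and use (F2). The near lines contribute at most
$$(1+\epsilon)\mathbb E_P\operatorname{cov}(\mathcal A_s)+R\theta K/\epsilon.$$

The far lines contribute at most $\sum_bX_b'$, where $X_b'=X_b\mathbf 1\{X_b>\theta\}$. By (7),
$$\mathbb E_P\exp\big(X_b'/(4\ln Q)\big)\le1+2e^{-\theta/(4\ln Q)}=1+1/B.$$
So (F1) and (F2) give $\sum_b\mathbb E_\mu X_b'\le4(RK+\ell)\ln Q$.

Finally, average over $s$. The average of $K$ is at most $h\ell$, and $\ln(2B)+2\le\ln(16B)$. The additive terms therefore total at most $\ell k\sigma/\epsilon$. $\square$

**Step 3.** Part 1 follows from (6) and Lemma 2.

For part 2, run Alg. 1 and an optimal policy on the same map, producing plans $S$ and $S^*$. Let $\operatorname{cov}_i$ count only the cells that Alg. 1 has not read before epoch $i$. For every map,
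$$
\operatorname{cov}(S^*)\le\operatorname{cov}(S)+\sum_i\max_s\operatorname{cov}_i(s),
$$
where $s$ ranges over the feasible choices for epoch $i$.

Condition on the measurements of Alg. 1 before epoch $i$. The posterior is a product measure, so Lemma 2 applies with $k_0$ in place of $k$. By (2), the best conditional information available in this epoch is at most twice that of the greedy choice. The expected conditional informations of the greedy choices sum to $J(\pi)$. Taking expectations gives
$$J^*\le J(\pi)+2(1+\epsilon)J(\pi)+nk_0\sigma/\epsilon.\qquad\square$$

## Appendix C: Proof of Theorem 3

Give each cell the *opacity* $o_c=-\ln P(m_c=0)$. A set $A$ of cells is entirely free with probability $e^{-o(A)}$, where $o(A)=\sum_{c\in A}o_c$. Put $\tau=\ln(3B)$. We first count the ways in which straight segments can overlap, then derive a maximal inequality, and finally apply it to the greedy plan.

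**Step 1.** We use the weighted cutting lemma [21], [22]. Given lines in the plane with nonnegative weights of total $\Omega$, and $t\ge1$, the plane can be covered by $O(t^2)$ possibly unbounded triangles such that the lines meeting the interior of any one triangle have total weight at most $\Omega/t$.

Split each triangle into its interior, open edges, and vertices. On each resulting piece, every line has constant sign, except for lines of total weight at most $\Omega/t$.

**Lemma 3.** *Let $A$ be the set of cells met by a segment, with $o(A)\le\tau$. There is a family $\mathcal T$ of $O(\tau^8)$ subsets of $A$ with the following property. If $A'$ is the set of cells met by any segment, then some $T\in\mathcal T$ satisfies $T\subseteq A\cap A'$ and $o(A\cap A')\le o(T)+1$.*

*Proof.* Write the second segment as $\{p+t\mathbf d:0\le t\le1\}$. For a cell with interior $I_1\times I_2\times I_3$, define the intervals $J_i=\{t\in\mathbb R:p_i+td_i\in I_i\}$. The segment meets the cell exactly when $[0,1],J_1,J_2,J_3$ have a common point. For intervals, this is equivalent to pairwise intersection. We approximate the pairwise conditions separately.

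The conditions $[0,1]\cap J_i\ne\emptyset$ select a consecutive run of $A$, because each coordinate of the cells is monotone along the first segment. Divide $A$ into $O(\tau)$ consecutive blocks, each either a single cell or of opacity at most $1/5$. Replace the run by the union of the whole blocks it contains. There are $O(\tau^2)$ possible unions, and the opacity lost is at most $2/5$.

Now consider a condition $J_i\cap J_j\ne\emptyset$. If $d_id_j=0$, it follows from the previous conditions, and we impose nothing. Otherwise, it says that the projected line meets the open square $I_i\times I_j$. This depends only on the signs of the four corners relative to the line.

By point-line duality, the projected line becomes a point and the corners become lines. Give each corner of each $c\in A$ weight $o_c$, and apply the cutting lemma with $t=20\tau$. For the piece containing the dual point, keep the cells whose squares meet every line represented by that piece. A cell is lost only if one of its corners has non-constant sign on the piece. There are $O(\tau^2)$ possible sets, and the opacity lost is at most $1/5$.

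Let $\mathcal T$ consist of the intersections of one union of blocks with one such set for each of the three pairs $\{i,j\}$. The total loss is at most $1$. $\square$

**Step 2.** Call a sight line *faint* if it is open with probability less than $e^{-\tau}$.

**Lemma 4.** *There is $\Gamma=O(\tau^8)$ with the following property. Let $O_1,O_2,\dots$ be the events that finitely many given non-faint sight lines are open, and let $O$ be their union. If an event $Y$ satisfies $P(Y\mid O_i)\ge1/2$ for every $i$, then $P(O)\le\Gamma\,P(O\cap Y)$.*

*Proof.* The event $O_i$ says that a set $A_i$ is free. This set is empty or consists of the cells met by a segment, and $o(A_i)\le\tau$. Let $\mathcal T_i$ be its family from Lemma 3, with the empty set included. Let $N_0=O(\tau^8)$ bound the sizes of these families.

Let $\nu_i$ be the probability that $i$ is the least index for which $O_i$ occurs. These events are disjoint. Thus $\sum_i\nu_i=P(O)$ and, for every set $T$ of cells,
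$$
\sum_{j:\,A_j\supseteq T}\nu_j\le e^{-o(T)} .
$$
Define $Z=\sum_i\nu_i\mathbf 1_{O_i}/P(O_i)$. By independence and Lemma 3,
$$
\mathbb EZ^2=\sum_{i,j}\nu_i\nu_je^{o(A_i\cap A_j)}
\le\sum_i\nu_i\sum_{T\in\mathcal T_i}e^{o(T)+1}\sum_{j:\,A_j\supseteq T}\nu_j
\le eN_0P(O).
$$
Also, $\mathbb E[Z\mathbf 1_Y]\ge P(O)/2$, and $Z$ vanishes outside $O$. The Cauchy–Schwarz inequality gives $P(O)^2/4\le eN_0P(O)P(O\cap Y)$. Take $\Gamma=4eN_0$. $\square$

**Step 3.** Let $Y_c$ be the event that the greedy plan $s$ reaches $c$. Call a non-faint sight line to $c$ *redundant* if $Y_c$ has conditional probability at least $1/2$ given that the line is open. Call it *useful* otherwise.

Let $\mathcal R$ contain the redundant sight lines of all feasible viewpoints. Let $\mathcal A_v$ contain the useful and faint sight lines of $v$. For the plan $S^*=(v_t^*)$ of an optimal policy,
$$
\operatorname{cov}(S^*)\le\operatorname{cov}(\mathcal R)+\sum_t\operatorname{cov}(\mathcal A_{v_t^*}).\tag{8}
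$$

Lemma 4 with $Y=Y_c$ gives
$$\mathbb E\operatorname{cov}(\mathcal R)\le\Gamma\sum_cw_cP(Y_c)=\Gamma I(s).$$
Next fix $v$, and apply Lemma 4 to its useful lines to $c$, with the complement of $Y_c$. The useful lines of $v$ have expected coverage at most
$$
\Gamma\sum_cw_c\,P(v\text{ reaches }c\text{ and }s\text{ does not})=\Gamma\,[I(s+v)-I(s)].
$$
The faint lines form a final part of each beam. By Step 1 of Appendix B, they contribute at most $Be^{-\tau}\ln Q=(\ln Q)/3$ in expectation.

Apply Lemma 2 to the single choice $v_t^*\in V_t$, with $\ell=k=\epsilon=1$:
$$
\mathbb E\operatorname{cov}(\mathcal A_{v_t^*})\le2\Gamma\max_{v\in V_t}[I(s+v)-I(s)]+\tfrac23\ln Q+\sigma .
$$
Combining this with (2), (6), and (8) gives $J^*\le3\Gamma I(s)+2n\sigma$. $\square$

## Appendix D: Proof of Theorem 4

Identify each cell with its center in $\mathbb Z^3$. A *target* is a cell whose label is uniform on $\{1,2\}$. A *gate* is a cell that is either free or has label $1$. All other cells are known to be free.

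**Step 1.** For part 1, put $G=ag$, $\rho=4G$, and $\kappa=4af$. Then $\sqrt B=Gf$. Place gates at $(i,j,\rho)$ for $0\le i,j<G$, each free with probability $1/2$. Behind gate $(i,j)$, place $kr$ targets at
$$
(\kappa i+x,\ \kappa j+y,\ \kappa\rho),\qquad0\le x,y<af .
$$
The segment from the origin to such a target has lateral slopes at most $1/4$. At height $\rho$, it is within $1/4$ of the gate center in each coordinate. It therefore meets exactly one gate and one target.

The first $k$ scans are forced and are taken from the origin. There is one for each residue class of $(x,y)$ modulo $a$, aimed at all targets in that class. Each has $G^2f^2=B$ beams, with $r$ beams per gate. Together, they read all gates and all targets behind free gates.

Divide the gates into $k$ square groups of $g^2$ gates. The $B$ targets of a group lie in a square of side $4\sqrt B$. Give each group a close-up viewpoint at distance $8\sqrt B$ in front of the center of this square, with one beam to each target. The target plane has height $16a\sqrt B$, so these beams meet no gate. Their slopes are at most $1/4$, so each meets only its own target.

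Pair the groups. Each of the last $k/2$ scans chooses one close-up from its pair. Then $n=3k/2$. The map has $kB+G^2$ binary cells, which gives $I^*\le nB$ and allows $W=2kB$. The values of $r$, $k$, and $h$ are as claimed.

By (6), a close-up adds $krN_1\ln2$ to the coverage, where $N_1\sim\mathrm{Bin}(g^2,1/2)$ counts the blocked gates of its group. All fixed plans have the same value. A policy can instead choose the group with more blocked gates. With $N_2$ the count for the paired group, it gains $\tfrac12kr\ln2\cdot\mathbb E|N_1-N_2|$ per pair.

The difference $X=N_1-N_2$ is a sum of $2g^2$ independent symmetric signs divided by two. Hence $\mathbb EX^2=g^2/2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge g/\sqrt6$. There are $n/3$ pairs, so
$$
J^*-I^*\ge\frac{\ln2}{6\sqrt6}\,nkrg\ge\frac n{22}\sqrt{krB}.
$$

**Step 2.** For part 2, place gates at $(2Bi,0,0)$ for $1\le i\le B$, each free with probability $1/B$. Behind gate $i$, place targets at $(2Bi+x,0,4B)$ for $0\le x<r$. Both scans choose among the following viewpoints, with unused beams pointing into known free space.

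- A *probe* at $(0,-2B^2,0)$ sends one beam to each gate. Its information is at most $\ln(eB)$.
- For each $i$, a viewpoint at $(2Bi,0,-1)$ sends $r$ beams through gate $i$, one to each of its targets. Its information is at most $\ln2+(r/B)\ln2\le2\ln2$.
- Two distant *decoys* each see their own $\lceil\log_2B\rceil+2$ unobstructed targets. Each has information between $\ln(4B)$ and $\ln(8B)$.

Each decoy is strictly more informative than every other type of viewpoint, and observing it does not change the value of any other viewpoint. Since $I$ is subadditive, greedy and exact maximization both select the two decoys, with or without replanning. They collect at most $2\ln(8B)$.

A policy can use the probe and then look through a free gate if there is one. A free gate exists with probability at least $1-1/e$, so $J^*\ge(1-1/e)\,r\ln2\ge2r/5$. $\square$
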